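# How Many Minimal Windows of an Episode Can Overlap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of minimal windows is one of the oldest frequency measures for episodes. Because minimal windows may overlap, the measure is not antimonotonic, and the usual repair is to count only disjoint windows. In this paper we ask how large the failure can be.

We consider episodes with $n$ nodes, allow repeated labels, and limit neither the alphabet nor the window length. We show that the largest number of minimal windows through one position is $2^{\Theta(\sqrt n)}$. So is the largest factor by which an episode can have more minimal windows than a sub-episode. The same method shows that the finite state machines used for computing the significance of an episode have $2^{2^{\Theta(\sqrt n)}}$ states in the worst case, and that detecting an episode in one pass takes $2^{\Theta(\sqrt n)}$ bits in the worst case.

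The upper bounds hold for all episodes and come from a single entropy inequality. The lower bounds use an alphabet of size $O(n)$, with no label on more than two nodes.

## I. Introduction

An episode is a collection of events together with constraints on their order. A natural way of measuring its frequency, going back to [1], is to count its minimal windows, that is, the windows that contain the episode and cannot be shortened. Tatti [2] built a significance test on these windows, and pointed out that their number is unsuitable for level-wise mining.

**Example 1** (from [2]). In the sequence $aba$ the singleton $(b)$ has one minimal window. The larger parallel episode $(a,b)$ has two, $ab$ and $ba$, which share the only $b$.

For this reason the candidates in [2] are selected by their number of non-overlapping minimal windows, a measure equivalent to that of [3]. The example shows that the two counts differ, but not by how much. This is governed by a simple question: *how many minimal windows of an episode with $n$ nodes can contain the same position?*

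There are two obvious guesses. For serial episodes, and for episodes with distinct labels, the answer is at most $n$. On the other hand, a window through a position splits the nodes into a left part and a right part, and there may be $2^n$ such splits. We show that the truth lies in between: the answer is $2^{\Theta(\sqrt n)}$ (Theorem 8).

The question is tied to a second issue in [2]. There, probabilities are computed on a machine $sm(M)$, obtained by a subset construction from a machine whose states are episodes. Tatti remarks that repeated labels can make $sm(M)$ large, but gives no bound. The subset construction suggests $2^{2^n}$ states. We prove that every sequence can be replaced by a subsequence of length $2^{O(\sqrt n)}$ that behaves identically for the episode in every context (Theorem 10). From this and a matching construction we find that the worst-case size is $2^{2^{\Theta(\sqrt n)}}$, both for $sm(M)$ and for the smallest deterministic machine (Theorem 15).

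All our results concern the worst case. The upper bounds need no assumptions. The lower bounds use long windows and an alphabet that grows linearly with $n$.

The paper proceeds as follows. Section II fixes the notation. Sections III and IV develop our two tools, an episode that acts as a binary counter and an entropy inequality. We apply them to minimal windows in Section V, to shortening sequences in Section VI, and to machines in Section VII. Section VIII covers related work and Section IX concludes.

## II. Preliminaries and Notation

A *sequence* $s$ is a finite string of symbols. A *window* $s[i,j]$ consists of the consecutive positions $i,\dots,j$, whereas a *subsequence* is obtained by deleting arbitrary symbols. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

An *episode* $G=(V,E,lab)$ is a directed acyclic graph with labeled nodes. Throughout, $n\ge1$ bounds the number of nodes. We write $u\prec v$ if a directed path leads from $u$ to $v\neq u$. A *sub-episode* is a subgraph.

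An *embedding* of $X\subseteq V$ into $s$ is an injective map $f$ from $X$ to positions such that $s_{f(v)}=lab(v)$, and $f(u)<f(v)$ whenever $u\prec v$. If an embedding exists, then $s$ *covers* $X$. Covering $G$ means covering $V$. A window is *minimal* if it covers $G$ and none of its proper sub-windows does. We write $mw(G;s)$ for the number of minimal windows in $s$, and $nm(G;s)$ for the largest number of pairwise disjoint ones.

A set of nodes is a *prefix set* if it is closed under ancestors, and a *suffix set* if it is closed under descendants. A set $X$ is *convex* if $u\prec v\prec w$ and $u,w\in X$ imply $v\in X$. We denote the minimal and maximal elements of $X$ by $sources(X)$ and $sinks(X)$. A suffix set is determined by its sources. A convex set is determined by its sources and sinks together.

We will often combine embeddings. Suppose that $X$ is partitioned into $X_1,\dots,X_k$, and no node of a later part is an ancestor of a node of an earlier part. If $u_i$ covers $X_i$ for each $i$, then $u_1\cdots u_k$ covers $X$. We call this *gluing*.

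An embedding is *left-tight* if no single node can be moved to an earlier position so that the map remains an embedding. Any embedding can be made left-tight by repeating such moves. *Right-tight* embeddings are defined symmetrically. Given an embedding $f$ of $X$, a node $v\in X$ is *waiting at $t$* if $f(v)>t$ and $f(u)\le t$ for all $u\in X$ with $u\prec v$.

**Lemma 2.** *Let $f$ be left-tight. If $z$ nodes with label $a$ are waiting at $t$, then $f$ uses each of the first $z$ occurrences of $a$ after position $t$.*

*Proof.* The last of the $z$ nodes is mapped to the $z$th such occurrence or later. If one of the first $z$ occurrences were unused, we could move that node there. ∎

## III. Counting with an Episode

In this section we construct an episode with $h^2+h$ nodes, and a sequence in which $2^h$ of its suffix sets become covered one at a time. All our lower bounds are built from this *counter*.

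The counter has *inputs* $q_1,\dots,q_h$ and *levels* $h,h-1,\dots,1$. Level $k$ consists of a gate $g_k$ and, for each $b\in[k-1]$, two twins $y_{k,b}$ and $y'_{k,b}$. The twins share the label $a_{k,b}$. Every other node is labeled by its own name. We assign a *bit* to each node of level $k$: the node $y_{k,b}$ has bit $b$, while $g_k$ and all $y'_{k,b}$ have bit $k$. The edges are as follows.

- A node of level $h$ with bit $b$ has the parent $q_b$.
- A node of level $k-1$ with bit $b$ has the parents $g_k$, $y_{k,b}$ and $y'_{k,b}$.

Level $k$ has $2k-1$ nodes, so the levels have $h^2$ nodes in total.

For $x\subseteq[k]$ put $val(x)=\sum_{b\in x}2^{b-1}$. Let $U_k(x)$ consist of all nodes of levels $1,\dots,k-1$ and the nodes of level $k$ whose bit is in $x$. The set $U_0(\emptyset)$ is empty.

Next we define the sequence. Let $\alpha_k=a_{k,1}\cdots a_{k,k-1}$ and $\gamma_k=g_k\alpha_k\alpha_k$, so that $\gamma_k$ covers level $k$. Let $\gamma_0$ be empty. Using a *marker* $\diamond$ that labels no node, we set
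$$T_0=\diamond,\qquad T_k=\gamma_{k-1}\,\alpha_k\,T_{k-1}\;\;g_k\;\;\gamma_{k-1}\,\alpha_k\,T_{k-1}.$$
Thus $T_k$ has two identical *halves* separated by $g_k$. We number its markers $0,\dots,2^k-1$ from left to right.

**Example 3.** Let $k=2$ and drop the indices of the twins. Then
$$T_2=g_1\,a\diamond g_1\diamond g_2\,g_1\,a\diamond g_1\diamond .$$
The four sets $U_2(x)$ are $\{g_1\}$, $\{y,g_1\}$, $\{g_2,y',g_1\}$ and $\{g_2,y,y',g_1\}$, and in each of them $g_1$ must come last. They are first covered at markers 0, 1, 2 and 3, respectively. The last two are separated because the twins cannot share the first $a$.

**Lemma 4.** *The prefix of $T_k$ ending at marker $i$ covers $U_k(x)$ if and only if $i\ge val(x)$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $x'=x\setminus\{k\}$.

Assume that $i\ge val(x)$. If $k\notin x$, we split $U_k(x)$ into three parts. The nodes of level $k-1$ with a bit outside $x$ have no parents in $U_k(x)$, and we map them into the first $\gamma_{k-1}$. We map the nodes $y_{k,b}$, $b\in x$, into the first $\alpha_k$. What remains is $U_{k-1}(x)$, which the first $T_{k-1}$ covers by marker $val(x)$. If $k\in x$, we map all $y'_{k,b}$ into the first $\alpha_k$, and $g_k$ to its occurrence. What remains is $U_k(x')$. By the previous case the second half covers it by marker $2^{k-1}+val(x')=val(x)$.

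For the other direction, fix an embedding into the prefix. Note that $T_{k-1}$ contains no label of level $k$, and that labels of levels below $k-1$ occur only in the two copies of $T_{k-1}$.

If $k\notin x$, we may assume that $i<2^{k-1}$, so only the first half is used. For $b\in x$ the node $y_{k,b}$ is mapped into $\alpha_k$, and hence its children are mapped into $T_{k-1}$. Thus all of $U_{k-1}(x)$ is mapped into $T_{k-1}$, and $i\ge val(x)$.

If $k\in x$, then $g_k$ is mapped to its only occurrence. Hence $i\ge2^{k-1}$, and all lower levels are mapped into the second half. For $b\in x'$ both twins $y_{k,b}$ and $y'_{k,b}$ are present, so one of them is mapped into the second $\alpha_k$. Their children are therefore mapped into the second $T_{k-1}$, and so is all of $U_{k-1}(x')$. This gives $i-2^{k-1}\ge val(x')$. ∎

To include the inputs, let $F(x)$ consist of all the levels and the nodes $q_b$, $b\in x$. Put $R=\gamma_h\,q_1\cdots q_h\,T_h$, and let $R(i)$ be the prefix of $R$ ending at marker $i$.

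**Corollary 5.** *$R(i)$ covers $F(x)$ if and only if $i\ge val(x)$.*

*Proof.* Each $q_b$ occurs once, and $\gamma_h$ contains only labels of level $h$. Hence every embedding maps $U_h(x)$ into $T_h$. Conversely, $\gamma_hq_1\cdots q_h$ covers $F(x)\setminus U_h(x)$, and we can glue. Now apply Lemma 4. ∎

The *mirror* of the counter is a copy with reversed edges and new, barred labels. The mirror $\bar u$ of a sequence $u$ is $u$ reversed, with bars added. Corollary 5 holds equally for the mirrors. From now on, for $n\ge8$, we use
$$h=\left\lfloor\sqrt{n/2}\right\rfloor-1,\qquad \Lambda=2^h-1,\qquad x^c=[h]\setminus x .$$
Then $2h^2+4h+2\le n$ and $val(x^c)=\Lambda-val(x)$.

## IV. Bounding the Entropy of Waiting Nodes

The counter spends about $2k$ nodes on distinguishing $2^k$ consecutive markers, and it needs new nodes for every $k$. In this section we show that a cost of this order is unavoidable. Informally, a label is useful at only one time scale. In a much shorter window it does not occur, and in a much longer one the nodes waiting for it are served almost at once.

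To make this precise, let a sequence $s=\pi_1\cdots\pi_N$ be cut into $N$ *pieces*. A *span* is a set $I\subseteq[N]$ of consecutive indices whose size is one of $2,4,8,\dots$. We write $\pi_I$ for the window formed by the pieces in $I$, and $t_I$ for the number of symbols before it. If $A(I,j)$ is defined for all $j\in I$, then $H_I(A)$ is the entropy, in bits, of $A(I,j)$ when $j$ is uniform in $I$.

Put $\lambda=\lfloor\log N\rfloor$. There are at most $\lambda N$ spans, and
$$\sum_I\log|I|=\sum_{k=1}^{\lambda}(N-2^k+1)\,k\;\ge\;\frac{N\lambda(\lambda+1)}2-\lambda2^{\lambda+1}\;\ge\;\frac{N\lambda(\lambda-3)}2. \tag{1}$$

**Proposition 6.** *For each $j\in[N]$ let $f_j$ be a left-tight embedding of some set $X_j\subseteq V$ into $s$. For each span $I$ and $j\in I$, let $A(I,j)\subseteq X_j$ be a set that is covered by $\pi_I$ and whose nodes are waiting at $t_I$ under $f_j$. Then*
$$\sum_I H_I(A)\le13\,nN .$$

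*Proof.* Fix a label $a$, carried by $m\ge1$ nodes, and let $A_a(I,j)$ be the set of nodes in $A(I,j)$ with this label. Entropy is subadditive and $9/\ln2<13$, so it is enough to show that
$$\ln 2\,\sum_I H_I(A_a)\le 9\,mN .$$

We group the indices $1,\dots,N$ into *blocks* from left to right, closing a block as soon as its pieces contain at least $m$ occurrences of $a$. The final block may contain fewer. For a span $I$, write $d=|I|$, let $L$ be the number of indices in the block where $I$ starts, and put
$$\theta_I=\min(d/L,\;L/d).$$
Let $z_I$ be the average of $|A_a(I,j)|$ over $j\in I$.

Consider the distribution that gives probability $\theta_I^{|Z|}/(1+\theta_I)^m$ to each subset $Z$ of the $m$ nodes. Since entropy is at most cross-entropy (Gibbs' inequality),
$$\ln2\cdot H_I(A_a)\le m\,\theta_I+z_I\ln(1/\theta_I). \tag{2}$$
We will also use that, for $0<\theta\le1$,
$$\sum_{k\ge0}\frac{\theta}{2^k}\ln\frac{2^k}{\theta}=2\theta\ln\frac2\theta\le\frac4e<\frac32, \tag{3}$$
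where all terms are non-negative. We sum (2) over all spans in three parts.

*The first term.* Fix the first index of $I$, and hence $L$. Let $\rho L$ be the largest power of two not exceeding $L$, so that $1/2<\rho\le1$. Summing over $d$ gives $\sum\theta_I\le2\rho+1/\rho\le3$. Thus the first term contributes at most $3mN$.

*The second term for $d\le L$.* Fix a block $B$ and a size $d$, and consider the spans of size $d$ starting in $B$. Since $\pi_I$ covers $A(I,j)$, the number $z_I$ is at most the number of occurrences of $a$ in $\pi_I$. Also $z_I\le m$.

At most $d$ of these spans contain the last index of $B$. The others lie in $B$ without its last index. That part contains fewer than $m$ occurrences of $a$, and each occurrence belongs to at most $d$ of the spans. Hence the numbers $z_I$ add up to at most $2md$. By (3), the contribution of $B$ is at most
$$\sum_{d\le L}2md\ln\frac Ld=2mL\sum_{d\le L}\frac dL\ln\frac Ld\le3mL ,$$
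where $d$ runs over powers of two. All blocks together contribute at most $3mN$.

*The second term for $d>L$.* Let $c_j(B)$ be the number of occurrences of $a$ used by $f_j$ in the block $B$ and in the next block, if there is one. Since $f_j$ uses at most $m$ occurrences, $\sum_Bc_j(B)\le2m$.

Suppose that $I$ starts in $B$. The first $m$ occurrences of $a$ after $t_I$, or all of them if there are fewer, lie in $B$ or in the next block. Lemma 2 therefore gives $|A_a(I,j)|\le c_j(B)$. At most $L$ spans of size $d$ start in $B$, so their numbers $z_I$ add up to at most $(L/d)\sum_{j=1}^Nc_j(B)$. By (3), the total contribution is at most
$$\sum_B\sum_{j=1}^Nc_j(B)\sum_{d>L}\frac Ld\ln\frac dL\le\frac32\cdot2mN=3mN .$$

The three parts add up to $9mN$. ∎

## V. Overlapping Minimal Windows

We can now answer our main question. We start by describing the windows through a position in terms of suffix sets.

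**Lemma 7.** *Let $s[l,r]$ be a minimal window containing position $c$. Then there is a suffix set $U$ that is covered by $s[c,r]$ but not by $s[c,r-1]$.*

*Proof.* Embed $G$ into $s[l,r]$, and let $U$ consist of the nodes mapped to $c$ or later. If $s[c,r-1]$ covered $U$, then by gluing $s[l,r-1]$ would cover $G$. ∎

**Theorem 8.**

*(i) Let $G$ be an episode with at most $n$ nodes and let $s$ be a sequence. Every position of $s$ lies in at most $2^{6\sqrt n+4}$ minimal windows of $G$. For every non-empty sub-episode $G'$,*
$$mw(G;s)\le2^{6\sqrt n+4}\,nm(G;s)\le2^{6\sqrt n+4}\,mw(G';s).$$

*(ii) For every $n\ge8$ there are an episode $G$ with at most $n$ nodes, using each label at most twice, and a sequence $s$ such that*
$$mw(G;s)\ge2^{\lfloor\sqrt{n/2}\rfloor-1}.$$
*All these windows share a position, so $nm(G;s)=1$. Moreover $mw(G';s)=1$ for a singleton sub-episode $G'$.*

*Proof.* (i) Suppose that $N\ge1$ minimal windows contain position $c$. Their right ends are distinct, say $r_1<\dots<r_N$. We keep only $s[c,r_N]$ and cut it into $N$ pieces, the $j$th ending at $r_j$. By Lemma 7 there is a suffix set $U_j$ whose shortest covering prefix is $\pi_1\cdots\pi_j$. Embed $U_j$ into this prefix, make the embedding left-tight, and call it $f_j$.

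For a span $I$ and $j\in I$ define
$$C(I,j)=\{v\in U_j: f_j(v)>t_I\},\qquad A(I,j)=sources(C(I,j)).$$
The nodes of $A(I,j)$ are waiting at $t_I$, and $f_j$ maps $C(I,j)$ into $\pi_I$. Hence Proposition 6 applies.

The shortest prefix of $\pi_I$ covering $C(I,j)$ ends exactly where $\pi_j$ ends. Otherwise gluing would give a shorter prefix covering $U_j$. Thus, for fixed $I$, the set $C(I,j)$ determines $j$. Being a suffix set, it is in turn determined by $A(I,j)$. Therefore $H_I(A)=\log|I|$.

Now (1) and Proposition 6 give $\lambda(\lambda-3)\le26n$. Hence $\lambda\le3+\sqrt{26n}$ and $N<2^{\lambda+1}\le2^{6\sqrt n+4}$.

For the first displayed inequality, pick the minimal window that ends first, discard it and all minimal windows that meet it, and repeat. The windows discarded in one round contain the last position of the picked window, and there are at most $nm(G;s)$ rounds. For the second inequality, note that disjoint minimal windows of $G$ contain distinct minimal windows of $G'$.

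(ii) Take the counter and its mirror, and identify each $\bar q_b$ with $q_b$, both as a node and as a symbol. Add an isolated node with a new label $\#$. The resulting episode $G$ has $2h^2+h+1\le n$ nodes. Let $s=\bar R\,\#\,R$, and consider its windows
$$w(i',i)=\overline{R(i')}\;\#\;R(i).$$

An embedding of $G$ must map the mirrored levels to the left of $\#$ and the original levels to the right. Let $x$ be the set of those $b$ for which $q_b$ is mapped to the right. By Corollary 5 and gluing, $w(i',i)$ admits an embedding with a given $x$ if and only if $i\ge val(x)$ and $i'\ge val(x^c)=\Lambda-val(x)$. Hence $w(i',i)$ covers $G$ if and only if $i+i'\ge\Lambda$.

Each of the $2^h$ windows $w(\Lambda-i,i)$ therefore contains a minimal window. These minimal windows are distinct, because the intersection of two of the $2^h$ windows does not cover $G$. Every minimal window contains the only occurrence of $\#$, and we take $G'=(\#)$. ∎

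The twins are essential for the lower bound. An episode is *strict* [5] if any two nodes with the same label are connected by a directed path. For comparison, we record an easy consequence of the fact that such episodes can be matched greedily.

**Proposition 9.** *If $G$ is strict, then each position lies in at most $n$ minimal windows, and this is tight.*

*Proof.* Let $U_v$ consist of $v$ and its descendants. Suppose that a sequence covers $U_v$ for each $v$ in a suffix set $U$. Map every node of $U$ to the last position given to it by any of these embeddings. This map respects labels and order, so by strictness it is injective. Hence every right end $r$ in Lemma 7 is, for some $v$, the first position such that $s[c,r]$ covers $U_v$. There are at most $n$ such positions. The serial episode with $n$ nodes labeled $a$ attains the bound in the sequence $a^{2n-1}$. ∎

In [2] only windows of length at most $K$ are considered, and then at most $K$ minimal windows share a position. Since $|T_k|=2|T_{k-1}|+O(k)$, the sequence in Theorem 8(ii) has length $O(2^h)$. Thus $O(\log^2K)$ nodes are enough to reach this limit up to a constant factor.

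## VI. Shortening Sequences

In this section we study how much of a sequence is relevant to a fixed episode $G$. We call $s$ and $s'$ *equivalent*, written $s\equiv s'$, if they cover the same convex sets.

If $s\equiv s'$, then $usw\equiv us'w$ for all $u$ and $w$. Indeed, an embedding of a convex set into $usw$ maps a convex part into $s$, and we can embed this part into $s'$ and glue. In particular, $usw$ covers $G$ if and only if $us'w$ does.

### A. Reduced Sequences Are Short

A sequence is *reduced* if deleting any one symbol gives an inequivalent sequence. Every sequence has an equivalent reduced subsequence, and a reduced sequence contains only labels of $G$.

**Theorem 10.** *For an episode with at most $n$ nodes, every reduced sequence has length at most*
$$\ell(n)=16\,n^2\,2^{8\sqrt n}.$$

*Proof.* Let $s$ be reduced and of length $N\ge1$, and take its symbols as the pieces. For each position $j$ there is a convex set $X_j$ that $s$ covers, and all of whose embeddings use $j$. Fix one embedding $e_j$. Moving nodes to the left gives a left-tight embedding $f_j$, and moving them to the right gives a right-tight embedding $f'_j$. Thus $f_j\le e_j\le f'_j$ pointwise.

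For a span $I=\{t+1,\dots,t'\}$ and $j\in I$, define
$$C(I,j)=\{v\in X_j: f_j(v)>t\text{ and }f'_j(v)\le t'\}.$$
This set is convex, because $X_j$ is convex and both maps respect the order. It is covered by $\pi_I$, because $e_j$ maps it there.

We claim that every embedding of $C(I,j)$ into $\pi_I$ uses $j$. Split $X_j$ into $P=\{v:f_j(v)\le t\}$, the set $C(I,j)$, and the rest. Both $P$ and
$$P\cup C(I,j)=P\cup\{v:f'_j(v)\le t'\}$$
are closed under ancestors within $X_j$. The map $f_j$ embeds $P$ before $\pi_I$, and $f'_j$ embeds the rest after $\pi_I$. So an embedding of $C(I,j)$ into $\pi_I$ avoiding $j$ could be glued into an embedding of $X_j$ avoiding $j$. This proves the claim.

An embedding uses at most $n$ positions. Hence, for fixed $I$, at most $n$ indices $j$ give the same set $C(I,j)$, and
$$H_I(C)\ge\log|I|-\log n. \tag{4}$$

Let $A(I,j)$ and $A'(I,j)$ be the sources and the sinks of $C(I,j)$. Together they determine it, so $H_I(C)\le H_I(A)+H_I(A')$.

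Let $v\in A(I,j)$, and let $u\in X_j$ satisfy $u\prec v$. Then $f'_j(u)<f'_j(v)\le t'$ but $u\notin C(I,j)$, so $f_j(u)\le t$. Thus $v$ is waiting at $t$ under $f_j$, and Proposition 6 applies to $A$. After reversing the sequence and the edges, it applies in the same way to $A'$ and the embeddings $f'_j$. Hence $\sum_IH_I(C)\le26nN$.

Combining this with (1) and (4) gives
$$\lambda(\lambda-3-2\log n)\le52n .$$
Therefore $\lambda\le3+2\log n+\sqrt{52n}$, and $N<2^{\lambda+1}\le\ell(n)$. ∎

One might hope for a simpler proof that scans the sequence and keeps a symbol only if it completes a new prefix set. The next example shows that this can keep far too many symbols.

**Example 11.** For $k\in[p]$ take nodes $v_k,w_k$ labeled $a_k$ and a node $w'_k$ labeled $b_k$. Add the edges $w_k\to w'_k$ and, for $k<p$, the edges $v_{k+1}\to v_k$ and $v_{k+1}\to w_k$. Let $S_0=\diamond$ and $S_k=a_kb_kS_{k-1}a_kS_{k-1}$.

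Consider the prefix set consisting of all $v_k$ and of $w_k,w'_k$ for $k\in x$. If $p\notin x$, then $v_p$ can use the first $a_p$ in $S_p$. If $p\in x$, then $w_p$ needs that occurrence, which pushes $v_p$ to the second $a_p$ and its descendants to the second $S_{p-1}$. By induction the set is first covered at marker $val(x)$.

So prefix sets of an episode with $n=3p$ nodes can become covered at $2^{n/3}$ different times. For suffix sets, the proof of Theorem 8(i) allows only $2^{O(\sqrt n)}$ times.

### B. Sequences That Cannot Be Shortened

For the lower bound we use a counter to fix the earliest position of a node, and a mirrored counter to fix its latest position.

**Proposition 12.** *For $n\ge8$ there is an episode $G$ with at most $n$ nodes, using each label at most twice, with the following property. There are sequences $u_x$ for $x\subseteq[h]$ and $s_Z$ for $Z\subseteq\{0,\dots,\Lambda\}$ such that*
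$$u_xs_Z\text{ covers }G\iff val(x)\in Z .$$

*Proof.* Take the counter and a disjoint mirror. Add a node $e$, with edges from all the original levels to $e$ and from $e$ to all the mirrored levels. For each $b\in[h]$, add two further nodes and an edge $d_b\to c_b$. The nodes $e$ and $d_b$ are labeled by their names, while $c_b$ has the label $\bar q_b$. The episode has $2h^2+4h+1\le n$ nodes.

Cut $R$ after each marker, so that $R(i)=R_0\cdots R_i$. Let the *slot* $e_i$ be the symbol $e$ if $i\in Z$, and empty otherwise. Define
$$s_Z=\big(R_0\,e_0\,\bar R_\Lambda\big)\big(R_1\,e_1\,\bar R_{\Lambda-1}\big)\cdots\big(R_\Lambda\,e_\Lambda\,\bar R_0\big)\;d_1\cdots d_h\,\bar q_1\cdots\bar q_h .$$
We call the last $2h$ symbols the *tail*. The parts of $R$ before slot $i$ form $R(i)$. The mirrored parts between slot $i$ and the tail form $\overline{R(\Lambda-i)}$. Let $u_x$ list the symbols $q_b$ for $b\notin x$, followed by the pairs $d_b\bar q_b$ for $b\in x$.

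Assume that $i=val(x)\in Z$. We embed $G$ by gluing five parts.

1. The nodes $q_b$ for $b\notin x$, and $d_b,c_b$ for $b\in x$, go into $u_x$.
2. The set $F(x)$ goes into $R(i)$, by Corollary 5.
3. The node $e$ goes to slot $i$.
4. The mirror of $F(x^c)$ goes into $\overline{R(\Lambda-i)}$, by Corollary 5.
5. The nodes $\bar q_b$ for $b\in x$, and $d_b,c_b$ for $b\notin x$, go into the tail.

Conversely, take any embedding of $G$ into $u_xs_Z$. It maps $e$ to some slot $i\in Z$. The nodes of $F(x)$ are ancestors of $e$, and their labels do not occur in $u_x$. Hence $R(i)$ covers $F(x)$, and $i\ge val(x)$.

For $b\notin x$ the symbol $d_b$ occurs only in the tail, so $c_b$ takes the symbol $\bar q_b$ of the tail. The node $\bar q_b$ must therefore be mapped before the tail. It follows that the whole mirror of $F(x^c)$ is mapped between slot $i$ and the tail. Hence $\Lambda-i\ge val(x^c)$, that is, $i\le val(x)$. Thus $val(x)=i\in Z$. ∎

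**Corollary 13.** *For this episode there is a sequence all of whose equivalent subsequences have length at least $2^h$.*

*Proof.* Take $s_Z$ with $Z=\{0,\dots,\Lambda\}$. A subsequence that omits slot $i$ is a subsequence of $s_{Z\setminus\{i\}}$. The prefix $u_x$ with $val(x)=i$ distinguishes it from $s_Z$. ∎

## VII. Sizes of the Machines

We first recall the construction of [2]. Let $\mathcal G$ be a family of episodes closed under taking subgraphs. The machine $M_{\mathcal G}$ has these episodes as its states. It has an edge labeled $a$ from $Y-v$ to $Y$ whenever $v$ is a sink of $Y$ labeled $a$. Thus the states from which $Y$ can be reached are the episodes induced by prefix sets of $Y$. We call them the *prefixes* of $Y$, and we count $Y$ among them.

For a set $W$ of states, $sub(W;a)$ is the set of states having an edge labeled $a$ into $W$, and
$$par(W;a)=\min\big(W\cup sub(W;a)\big),$$
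where $\min$ keeps the members that are minimal in the prefix order. Fix $G\in\mathcal G$. Put $W(s)=\{G\}$ for the empty sequence $s$, and $W(as)=par(W(s);a)$. Let $sm(G)$ be the collection of all sets $W(s)$. The states of $sm(M_{\mathcal G})$ are the members of the collections $sm(G)$, $G\in\mathcal G$.

The next lemma connects these states with the previous section. It holds whether or not isomorphic episodes are identified.

**Lemma 14.** *Let $Q(s)=\{G-U: U\text{ is a suffix set covered by }s\}$. Then $W(s)=\min Q(s)$.*

*Proof.* We use induction on the length of $s$, the empty sequence being clear. An embedding of a suffix set $U$ into $as$ either ignores the first symbol or maps a source of $U$ to it. Hence $Q(as)=Q(s)\cup sub(Q(s);a)$, and this set contains $W'=W(s)\cup sub(W(s);a)$. It is enough to show that every member of $Q(as)$ has a prefix in $W'$.

Every $Y\in Q(s)$ has a prefix $Y_0\in W(s)$ by induction. Let $v$ be a sink of $Y$ labeled $a$. If $v\notin Y_0$, then $Y_0$ is a prefix of $Y-v$. Otherwise $v$ is a sink of $Y_0$, and $Y_0-v\in sub(W(s);a)$ is a prefix of $Y-v$. ∎

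In particular, $s$ covers $G$ exactly when $W(s)$ consists of the empty episode. So $sm(G)$ is a deterministic machine that decides coverage by reading from right to left.

**Theorem 15.** *For every episode $G$ with at most $n$ nodes,*
$$|sm(G)|\le(n+1)^{\ell(n)}=2^{2^{O(\sqrt n)}}.$$
*For every $n\ge8$ there is such an episode, using each label at most twice, with*
$$|sm(G)|\ge2^{2^{h}},\qquad h=\left\lfloor\sqrt{n/2}\right\rfloor-1 .$$
*For either reading direction, both statements also hold for the number of states of the smallest deterministic finite automaton deciding coverage.*

*Proof.* Suffix sets are convex, so by Lemma 14 the state $W(s)$ depends only on the equivalence class of $s$. The same holds for the state of a smallest automaton, since equivalent sequences are interchangeable in every context. By Theorem 10 each class contains a sequence of length at most $\ell(n)$ over at most $n$ symbols. This gives the upper bound.

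For the lower bound take the episode of Proposition 12. If $Z\ne Z'$, then for some $x$ exactly one of $u_xs_Z$ and $u_xs_{Z'}$ covers $G$. A deterministic machine reading from right to left is therefore in different states after reading the $2^{2^h}$ sequences $s_Z$. For the other reading direction, reverse the edges and the sequences. ∎

The computation in [2] also uses a co-coverage machine $co(M_{\mathcal G})$. Apart from at most $|\mathcal G|$ extra states, its states are pairs of states of $sm(M_{\mathcal G})$. They include $(W,W)$ for every $W\in sm(G)$ when $G$ is non-empty. Since an episode with $n$ nodes has at most $2^{n^2}$ subgraphs, we get the following.

**Corollary 16.** *Let $\mathcal G$ be the family of subgraphs of an episode with at most $n$ nodes, over an unrestricted alphabet. In the worst case, both $sm(M_{\mathcal G})$ and $co(M_{\mathcal G})$ have $2^{2^{\Theta(\sqrt n)}}$ states.*

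Finally, we consider algorithms that know $G$, read a sequence once, and report whether it covers $G$. We need the lower bound for the index problem [6]. If one party holds a subset $Z$ of an $N$-element set and another holds an element $i$, then a single message that lets the second party decide whether $i\in Z$, with error probability at most $1/3$, needs $\Omega(N)$ bits.

**Corollary 17.** *Coverage of any episode with at most $n$ nodes can be decided deterministically in one pass with $2^{O(\sqrt n)}$ bits, whatever the length of the sequence. For some such episodes, over an alphabet of size $O(n)$, even randomized one-pass algorithms with error probability at most $1/3$ need $\Omega\big(2^{\sqrt{n/2}}\big)$ bits.*

*Proof.* Store a reduced sequence equivalent to the input read so far. When a label of $G$ arrives, append it and delete symbols until the sequence is reduced again. Exhaustive search over convex sets and embeddings does this with polynomially many extra bits. Theorem 10 bounds the length of the stored sequence.

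For the lower bound, reverse the episode and the sequences of Proposition 12. The memory contents after reading the reversed $s_Z$ form a message that solves the index problem with $N=2^h$. ∎

## VIII. Related Work

Counting minimal windows was proposed in [1], and counting non-overlapping occurrences is studied in [3]. Tatti [2] gave Example 1 and showed that a greedy selection of disjoint minimal windows is optimal and antimonotonic. Achar, Laxman and Sastry [7] order several frequency measures of serial episodes by size, including $nm\le mw$. Theorem 8 bounds the ratio in the opposite direction and applies to all episodes. We are not aware of an earlier superpolynomial lower bound or subexponential upper bound for this ratio.

The machines of Section VII come from [2]. A variant that does not discard non-minimal states appears in [4]. Our lower bound applies to that variant as well, but we do not claim the upper bound for it. Tatti and Cule showed that minimal windows of strict episodes can be found efficiently [5], and that deciding coverage is NP-complete in general [8]. Our lower bounds concern memory and are unconditional.

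In automata theory, the supersequences of a language with a $q$-state nondeterministic automaton may need $2^{\Theta(q)}$ deterministic states [9]. With $q\le2^n$ prefix sets this gives only the bound $2^{2^n}$, and Theorem 15 shows that episodes never come near it. Biegler, Daley and McQuillan [10] prove an exponential lower bound for the exact shuffle of two words. Their construction keeps or discards parallel runs one at a time, as our slots do, but our sequences may contain arbitrary gaps, so a run can only be delayed. Doubly exponential lower bounds are known for regular expressions with interleaving [11], which also have union and iteration.

Our equivalence is a coarser, episode-specific version of Simon's congruence, which identifies sequences having the same subsequences of length at most $n$. For a fixed alphabet of size $k$, that congruence has $2^{\Theta(n^{k-1}\log n)}$ classes [12]. Hence a growing alphabet is necessary in the lower bound of Theorem 15. Bounds on short equivalent subsequences for Simon's congruence are given in [13], and Theorem 10 is a statement of the same kind.

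Two of our ingredients have familiar relatives. The recursions for $T_k$ and $S_k$ have the shape of Zimin words. Bounding the length of a process by tracking which symbols a stretch of it has used is in the spirit of the diameter bound of Kalai and Kleitman [14], although our entropy argument is different.

## IX. Discussion and Conclusions

We have shown that the same worst-case order, $2^{\Theta(\sqrt n)}$, governs four quantities for general episodes. They are the overlap of minimal windows, the failure of antimonotonicity, the length of reduced sequences, and the logarithm of the machine size. The square root has a simple explanation. Distinguishing $2^k$ consecutive events costs on the order of $k$ nodes, and different scales cannot share this cost, so $2^h$ events cost on the order of $h^2$ nodes.

The lower bounds need many pairs of unordered nodes with equal labels, but they do not need any label to be used often. Limiting the multiplicity of labels to two therefore does not prevent the blow-up, whereas requiring strictness does. The results are asymptotic, and they do not conflict with the small machines observed in the experiments of [2].

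Two questions remain. Our proofs place the constant in front of $\sqrt n$ in Theorem 8 between $1/\sqrt2$ and $\sqrt{26}$, and we do not know its value. Also, our extremal sequences are highly structured. It would be interesting to know whether, under the independence model, the long-run ratio of $mw(G;s)$ to $nm(G;s)$ is bounded by a polynomial in $n$.
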